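# Batch Denoising via Blahut-Arimoto: One Sweep Is Minimax Optimal, Convergence Memorizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy samples the Blahut-Arimoto algorithm (BA) needs to denoise an unknown source in dimension $n$. Run to convergence, BA hands back its noisy input until the batch size reaches about $e^{I+n/2}$, where $I$ is the information a noisy sample carries about its signal. A single damped sweep needs only order $e^{I}\sqrt n\log n$ samples. When $I$ is proportional to $n$, the regret of this sweep is minimax optimal up to a constant factor for all batch sizes up to $ne^I$. The sweep also approaches the Bayes risk under Laplacian noise.

## 1 Introduction

The goal of batch denoising is to clean a set of noisy signals without seeing any clean one. Batch denoising via BA (BDBA) [1] runs BA [2, 3] on the noisy batch until it converges, and denoises with the resulting rate-distortion posterior. The analysis in [1] concerns the population posterior, so the batch size does not appear in it. It leaves open when a finite batch suffices, whether another method needs less data, and what happens for non-Gaussian noise.

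This paper answers these questions, assuming only a second moment bound on the source.

- One sweep of BA is minimax optimal. We find the minimax regret up to constants, including every factor of the dimension (Theorems 1 and 2).
- Converged BA has a sharp threshold between memorizing and denoising. It needs about $e^{n/2}$ times more data than the sweep, and tuning its parameter cannot in general close the gap (Theorems 3 and 4).
- The sweep works for a class of noises that includes the Laplacian (Theorem 5).

## 2 Background

### 2.1 Batch Denoising

Let $x_1,\dots,x_N\in\mathbb R^n$ be i.i.d. from an unknown source $p$ with $\mathbb E\|x\|^2\le Pn$, where $P>0$. We observe $y_t=x_t+z_t$, with independent noise of density $\varphi$. Until Theorem 5, the noise is $\mathcal N(0,I_n)$. Logarithms are natural.

For a prior $\nu$, write $f_\nu=\nu*\varphi$, let $\nu(dx|y)$ be the posterior, and let $m_\nu(y)$ be its mean. Put $f=f_p$. The *information density* is $i(x;y)=\log[\varphi(y-x)/f(y)]$, and its mean is $I(x;y)$.

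A batch denoiser computes $\hat x_1,\dots,\hat x_N$ from the whole batch. Its *regret* is its excess error per coordinate over the Bayes denoiser that knows $p$:

$$\mathrm{Reg}:=\frac1{nN}\sum_t\mathbb E\big[\|\hat x_t-x_t\|^2-\|m_p(y_t)-x_t\|^2\big]=\frac1{nN}\sum_t\mathbb E\|\hat x_t-m_p(y_t)\|^2.\tag{1}$$

### 2.2 Rate Distortion

For $\beta>0$ define

$$k_\beta(x,y)=e^{-\beta\|x-y\|^2},\qquad Z_\nu(y)=\int k_\beta(x,y)\,\nu(dx),\qquad \nu^\beta(dx|y)=\frac{k_\beta(x,y)\,\nu(dx)}{Z_\nu(y)}.$$

The rate-distortion objective is $R(\beta)=\min_\nu\mathbb E[-\log Z_\nu(y)]$. Fix a minimizer $p_\beta$, which exists by [4]. Put $Z_\beta=Z_{p_\beta}$ and $\jmath_\beta=-\log Z_\beta$, so that $\mathbb E\jmath_\beta(y)=R(\beta)$.

On a batch, BA minimizes $-\sum_t\log Z_\nu(y_t)$ instead. *Converged BA* means any measurably chosen minimizer $\hat\nu$, and we put $\hat Z=Z_{\hat\nu}$. The first-order conditions say that, for every fixed $x$,

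$$\mathbb E\frac{k_\beta(x,y)}{Z_\beta(y)}\le1,\qquad\frac1N\sum_t\frac{k_\beta(x,y_t)}{\hat Z(y_t)}\le1.\tag{2}$$

The value $\beta=1/2$ matches the noise. There $\hat\nu$ is the nonparametric maximum likelihood estimator (NPMLE) [5], $p_\beta=p$, and

$$\jmath_{1/2}(y)=i(x;y)+\|z\|^2/2,\qquad R(1/2)=I(x;y)+n/2.\tag{3}$$

### 2.3 Score-Based Generative Models

Tweedie's formula gives $m_\nu(y)=y+\nabla\log f_\nu(y)$, so (1) is also an error in score estimation. BDBA stores its prior in a score-based model. As in [1, Lemma 1], we take this model to have unlimited capacity, so priors and posteriors are exact. Our results concern sample size and make no claim about running time.

## 3 Methods

### 3.1 Proposed solution

Algorithm 1 is a damped form of the inner loop of BDBA, run once. Each sample is denoised before it influences the prior. For Gaussian noise we take $s=1/n$. The step size needs no knowledge of $I(x;y)$.

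**Algorithm 1** One-sweep BA

1. Set $K=\frac n2\log(1+P/s)$, $\ \eta=K/(N+K)$ and $\nu_0=\mathcal N(0,(P+s)I_n)$.
2. For $t=1,\dots,N$:
   - let $\hat x_t$ be the projection of $m_{\nu_{t-1}}(y_t)$ onto $\{x:\|x-y_t\|^2\le n\}$;
   - set $\nu_t=(1-\eta)\,\nu_{t-1}+\eta\,\nu_{t-1}(\cdot|y_t)$.
3. Return $\hat x_1,\dots,\hat x_N$.

The update is known as predictive recursion [6] and as Soft-Bayes [7].

### 3.2 Theoretical analysis

Let $\Psi(a)=a\sqrt{\log(e/a)}$ for $0<a\le1$, and $\Psi(a)=1$ for $a>1$. This function is concave and nondecreasing. Define

$$d(\nu)=\frac1{\sqrt n}\Big(1+\mathbb E\min\Big\{\log_+\frac{f(y)}{f_\nu(y)},\sqrt n\Big\}\Big),\qquad \delta_N=\frac4{\sqrt n}+\inf_L\Big\{\frac{2Ke^L}{N\sqrt n}+\Pr[i(x;y)>L]\Big\}.$$

For Gaussian noise, $2K/\sqrt n=\sqrt n\log(1+Pn)$.

**Lemma 1.** *Algorithm 1 satisfies $\frac1N\sum_t\mathbb E\,d(\nu_{t-1})\le\delta_N$.*

The proof is in Appendix A.

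**Lemma 2.** *For every prior $\nu$, $\ \mathbb E\min\{\|m_\nu(y)-m_p(y)\|^2,n\}\le41\,n\,\Psi(d(\nu))$.*

Lemma 2 says that a Kullback-Leibler error of $o(\sqrt n)$ is enough for denoising. The learned density may still be almost singular to the true one. The proof is in Appendix B.

**Theorem 1.** *For all $n$, $N$ and $p$ with $\mathbb E\|x\|^2\le Pn$, Algorithm 1 has $\mathrm{Reg}\le330\,\Psi(\delta_N)$.*

The proof is in Appendix C. The next theorem shows that no method does better in the worst case.

**Theorem 2.** *Fix $r>0$ and $P>e^{2r}-1$. Let $\mathcal P$ consist of the sources with $\mathbb E\|x\|^2\le Pn$ and $i(x;y)\le rn$ almost surely. For all large $n$ and all $1\le N\le ne^{rn}$,*

$$\inf_{\text{denoisers}}\ \sup_{p\in\mathcal P}\ \mathrm{Reg}\ \asymp\ \Psi\Big(\frac{e^{rn}\sqrt n\log n}{N}\Big),\tag{4}$$

*with constants depending only on $r$ and $P$. Algorithm 1 attains the upper bound. The lower bound already holds for uniform distributions on $\lfloor e^{rn}\rfloor$ points.*

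The proof is in Appendix D. In particular, for $n^{-1/3}\le\varepsilon\le\varepsilon_0(r,P)$, the batch size needed for regret $\varepsilon$ is

$$\Theta\Big(e^{rn}\,\sqrt n\,\log n\cdot\frac{\sqrt{\log(1/\varepsilon)}}{\varepsilon}\Big).$$

**Why not run to convergence?** Further sweeps let each sample pull the prior toward itself. Theorem 3 says when this effect wins. In it, $t$ is uniform on $\{1,\dots,N\}$ and $\Gamma=4\log n$.

**Theorem 3.** *Fix $\beta$ and $P$. Let $n\to\infty$ with $N\ge2$ and $\log N=O(n)$, for any sequence of sources.*

*(a) Converged BA memorizes the samples with $\jmath_\beta\ge\log N+\Gamma$:*

$$\mathbb E\Big[\mathbf 1\{\jmath_\beta(y_t)\ge\log N+\Gamma\}\int\|x-y_t\|^2\,\hat\nu^\beta(dx|y_t)\Big]\le\frac{\Gamma+o(1)}\beta.$$

*(b) If $\Pr[\jmath_\beta(y)\le\log N-\Gamma]\to1$, then the means of $\hat\nu^\beta(\cdot|y_t)$ and $p_\beta^\beta(\cdot|y_t)$ are at distance $o_P(\sqrt n)$. If also $\beta=1/2$, the posterior mean of converged BA has $\mathrm{Reg}\to0$.*

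The proof is in Appendix E. The noise has energy $n$, so an output within squared distance $O(\log n)$ of $y_t$ has not been denoised. When $\jmath_\beta$ concentrates, the threshold is $\log N\approx R(\beta)$. By (3), at $\beta=1/2$ this exceeds the requirement of Theorem 1 by about $n/2$.

**Can a better $\beta$ help?** In [1], $\beta$ is tuned until the distortion equals the noise level. No tuning rule lowers the threshold for all sources.

**Theorem 4.** *Let $p=\mathcal N(0,vI_n)$ with $v>0$ fixed, and let $\frac1n\log N\to\alpha$ with $0<\alpha<\frac12\log(1+v)+\frac12$. For every data-dependent choice of $\beta$, the posterior mean of converged BA has $\liminf\mathrm{Reg}>0$.*

The proof is in Appendix F. For this source, one sweep has vanishing regret as soon as $\alpha>\frac12\log(1+v)$.

**Other noises.** Now let the noise coordinates be i.i.d. with density $q$. Assume that $q$ has finite variance, that $\log q$ is $\Lambda$-Lipschitz, and that the Fourier transform of $q$ has no real zero. Laplacian and logistic noise qualify. Run the updates of Algorithm 1 with this likelihood and $s=(2\Lambda n)^{-2}$, so that $K$ is again $O(n\log n)$. Output

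$$\hat x_t=y_t-\int\psi(y_t-x)\,\nu_{t-1}(dx|y_t),$$

where $\psi$ clips each coordinate to $[-H,H]$.

**Theorem 5.** *For every $\varepsilon>0$ there are $H,\delta>0$, depending only on $q$ and $\varepsilon$, such that $\delta_N\le\delta$ implies $\mathrm{Reg}\le\varepsilon$.*

The proof is in Appendix G.

## 4 Examples

*Finite sources.* If $p$ is uniform on $M$ points, then $i\le\log M$. For fixed $P$ and $n\to\infty$, a batch of size $N\gg M\sqrt n\log n$ gives vanishing regret, with no separation assumption. This is far fewer samples than the $Mn$ parameters of the source.

*Product sources.* Let the coordinates be i.i.d., with mutual information $I_1$ each, and let $N=\lfloor e^{\alpha n}\rfloor$. For $I_1<\alpha<I_1+\frac12$, one sweep is asymptotically Bayes optimal. In the same range, converged BA at $\beta=1/2$ is asymptotically no better than the raw data.

*The batch of [1].* That experiment uses 171 images of size $128\times128$. By (10) below, exact converged BA at the matched $\beta$ moves each image by squared distance at most $2\sigma^2\log171<11\sigma^2$, where $\sigma^2$ is the noise variance. The noise energy is at least $16384\sigma^2$. Any visible denoising at this $\beta$ must therefore come from the network or from inexact optimization.

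## 5 Related Work

Regret bounds for the NPMLE were proved by Jiang and Zhang [8] and, for vectors, by Saha and Guntuboyina [9]. For $M$ atoms, the squared Hellinger bound of [9] is $C_nM(\log N)^{n+1}/N$. Its logarithmic factor alone exceeds $N$ when $\log N$ is proportional to $n$. These works, and the sharper inequalities of Chen and Wu [10], deduce small regret from small Hellinger distance. Lemma 2 does not need the latter. Martin [11] proved asymptotic optimality of predictive recursion for a fixed model. The telescoping step in Lemma 1 is taken from [7].

Romanov, Bendory and Ordentlich [12] studied recovery of the centers of a random spherical code. They showed that order $M$ samples suffice below capacity, and that order $M\sqrt{n/\log n}$ are necessary above it. Theorem 2 borrows their ensemble and their single-sample information argument, together with a resolvability bound as in [13]. It works inside the critical window around capacity, and shows that a good denoiser must reveal order $n\log n$ nats about each center.

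Plug-in estimation of the rate-distortion function was studied in [14], and Lei et al. [15] observed that its rate saturates at $\log N$. For diffusion models built from *clean* samples, a memorization transition at $\log N\approx I$ is described in [16, 17]. Theorem 3 concerns a prior fitted to *noisy* samples, for which the threshold is different. Compression-based denoisers are analyzed in [18, 19], and diffusion priors are learned from corrupted data by expectation-maximization in [20].

## 6 Conclusions and Future work

One sweep of BA uses a noisy batch optimally up to a constant, whereas running BA to convergence costs an exponential factor in data. We have not determined the minimax regret for $N>ne^{rn}$, or proved a lower bound for non-Gaussian noise. It also remains to understand how a restricted network lowers the required batch size.

## A Proof of Lemma 1

*Proof.* The only property of the noise that we use is

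$$\mathbb E\log\varphi(z-\sqrt s\,w)\ge\log\varphi(z)-\tfrac12\quad\text{for every fixed }z,\qquad w\sim\mathcal N(0,I_n).\tag{5}$$

For Gaussian noise and $s=1/n$ this is an equality.

Let $\tilde p=p*\mathcal N(0,sI_n)$. Its entropy is at least $\frac n2\log(2\pi es)$ and its second moment is at most $(P+s)n$. Hence $\mathrm{KL}(\tilde p\|\nu_0)\le K$, and therefore $\int\log(d\nu_N/d\nu_0)\,d\tilde p\le K$.

Write $g_t=f_{\nu_{t-1}}$. The update gives

$$\frac{d\nu_N}{d\nu_0}(x)=(1-\eta)^N\prod_t\Big(1+\frac KN\frac{\varphi(y_t-x)}{g_t(y_t)}\Big),\qquad(1-\eta)^N\ge e^{-K}.$$

Put $u_t=\log[f(y_t)/g_t(y_t)]$. The function $\log(1+e^{\,\cdot})$ is convex and increasing, so Jensen's inequality and (5) yield

$$\sum_t\int\log\Big(1+\frac KNe^{u_t-1/2}e^{i(x;y_t)}\Big)\,p(dx)\le2K.\tag{6}$$

Fix $L$ and let $B=\max\{e^L,N/K\}$. By concavity, $\log(1+c\ell)\ge(\ell/B)\log(1+cB)$ for $c\ge0$ and $0\le\ell\le B$. Since $KB/N\ge1$, the integrand in (6) is at least

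$$B^{-1}e^{i(x;y_t)}\,\mathbf 1\{i(x;y_t)\le\log B\}\,(u_t-\tfrac12)_+.$$

Now $e^{i(x;y)}p(dx)=p(dx|y)$. With $\pi_t=p(\{x:i(x;y_t)\le\log B\}\mid y_t)$, we obtain $\sum_t\pi_t(u_t-\frac12)_+\le2KB$. Also,

$$\min\{(u_t)_+,\sqrt n\}\le\tfrac12+\pi_t(u_t-\tfrac12)_++\sqrt n\,(1-\pi_t).$$

Average over $t$ and take expectations, noting that $y_t$ is independent of $\nu_{t-1}$. Since $\mathbb E(1-\pi_t)\le\Pr[i>L]$ and $KB/N\le1+Ke^L/N$, the lemma follows. □

## B Proof of Lemma 2

*Proof.* Write $d=d(\nu)$. We may assume $d\le1$. Define

$$g=f_\nu,\qquad h=\frac{g+e^{-\sqrt n}f}{1+e^{-\sqrt n}},\qquad u=\log\frac fg,\qquad\bar u=\log\frac fh.$$

The density $h$ comes from a mixture of the priors $\nu$ and $p$. Write $\langle\cdot\rangle_f,\langle\cdot\rangle_g,\langle\cdot\rangle_h$ for posterior expectations of functions of $z=y-x$ under the three priors. The symbol $\mathbb E$ always refers to the true model.

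We have $\bar u_+\le\min\{u_+,\sqrt n\}+\log2$, and Markov's inequality gives $\Pr[\bar u<-a]\le e^{-a}$. Hence

$$\bar u_+\le2\sqrt n,\qquad\mathbb E\bar u_+\le d\sqrt n,\qquad\mathbb E\bar u_-^2\le2.\tag{7}$$

Moreover, with $\omega=g/(g+e^{-\sqrt n}f)$,

$$\langle\cdot\rangle_f-\langle\cdot\rangle_h=\omega\,(\langle\cdot\rangle_f-\langle\cdot\rangle_g),\qquad\Pr[\omega<\tfrac12]=\Pr[u>\sqrt n]\le d.\tag{8}$$

It therefore suffices to prove $\mathbb E\|\nabla\bar u\|^2\le10\,n\Psi(d)$, because $\nabla\bar u=\langle z\rangle_h-\langle z\rangle_f$.

*An identity.* Integration by parts gives

$$\mathbb E\frac{\Delta h}h=-\mathbb E[\nabla\log h\cdot\nabla\bar u],\qquad-\mathbb E\Big[\bar u\,\frac{\Delta f}f\Big]=\mathbb E[\nabla\log f\cdot\nabla\bar u].$$

To justify this, note that Jensen's inequality gives $\langle\|z\|^2\rangle_h\le2\log[\varphi(0)/h(y)]=O(1+\|y\|^2)$, and similarly for $f$. Also, $\bar u$ and $\Delta f/f=\langle\|z\|^2-n\rangle_f$ lie in $L^2(f)$. So the fields $f\nabla\log h$ and $\bar u\nabla f$ are integrable together with their divergences. Adding the two identities,

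$$\mathbb E\|\nabla\bar u\|^2=\mathbb E\langle\|z\|^2-n\rangle_h+\mathbb E\big[\bar u(y)\,(n-\|z\|^2)\big].\tag{9}$$

*First term.* Let $\theta=1/(2\sqrt n)$. Let $h_\theta$ have the same prior as $h$ and noise variance $1/(1-\theta)$. By Jensen's inequality and $\theta+\log(1-\theta)\ge-\theta^2$,

$$\log\frac{h_\theta}h=\frac n2\log(1-\theta)+\log\langle e^{\theta\|z\|^2/2}\rangle_h\ge\frac\theta2\langle\|z\|^2-n\rangle_h-\frac{n\theta^2}2.$$

On the other hand, $\mathbb E\log(h_\theta/h)=\mathbb E\bar u-\mathrm{KL}(f\|h_\theta)\le d\sqrt n$. Since $d\ge n^{-1/2}$, the first term of (9) is at most $4nd+\sqrt n/2\le5nd$.

*Second term.* By Cauchy-Schwarz and (7), the negative part of $\bar u$ contributes at most $2\sqrt n\le2nd$. For the positive part, use $\Pr[n-\|z\|^2>a\sqrt n]\le e^{-a^2/4}$ [21]. With $b=2\sqrt{\log(e/d)}$,

$$\mathbb E[\bar u_+(n-\|z\|^2)_+]\le b\sqrt n\,\mathbb E\bar u_++2n\int_b^\infty e^{-a^2/4}\,da\le2n\Psi(d)+nd.$$

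As $d\le\Psi(d)$, the right side of (9) is at most $10\,n\Psi(d)$. □

## C Proof of Theorem 1

*Proof.* Let $\Pi$ be the projection onto the ball of radius $\sqrt n$ around $y$. Then $\|\Pi m_\nu-\Pi m_p\|^2\le4\min\{\|m_\nu-m_p\|^2,n\}$. By Jensen's inequality,

$$\mathbb E\|\Pi m_p-m_p\|^2\le\mathbb E(\|z\|-\sqrt n)_+^2\le\operatorname{Var}\|z\|\le1.$$

Lemma 2 now gives $\mathbb E\|\Pi m_\nu-m_p\|^2\le328\,n\Psi(d(\nu))+2\le330\,n\Psi(d(\nu))$. Apply this conditionally on $\nu_{t-1}$ and average over $t$. Concavity of $\Psi$ and Lemma 1 finish the proof. □

## D Proof of Theorem 2

Put $M=\lfloor e^{rn}\rfloor$ and $\xi=e^{rn}\sqrt n\log n/N$. Then $\xi\ge(\log n)/\sqrt n$ and $N/M\le2n$. The upper bound is Theorem 1 with $L=rn$.

For the lower bound, convexity of the loss lets us consider only deterministic denoisers. The minimax regret is nonincreasing in $N$, since a sample can be denoised at a random position in a smaller batch. We may therefore assume $\xi\le1$.

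Let $Q$ be the standard normal tail, and let $c_1\le Q(1)$ be a small constant fixed at the end. Define $b\ge1$ by $Q(b)/b=c_1\xi$, and put $\pi=Q(b)$. The bounds $e^{-3b^2}\le Q(b)/b\le e^{-b^2/2}$ give

$$b=O(\sqrt{\log n}),\qquad\pi\ge\tfrac12c_1\Psi(\xi),\qquad\pi\sqrt n\to\infty.$$

### D.1 A random source near capacity

For $v>0$, let $S$ be the norm of an $\mathcal N(0,vI_n)$ vector and let $\rho=\mathbb ES$. Since $\operatorname{Var}S\le v$, we have $(n-1)v\le\rho^2\le nv$. Draw codewords $\mathbf c=(\mathbf c_1,\dots,\mathbf c_M)$ independently and uniformly from the sphere of radius $\rho$. The source $p$ is uniform on them.

Let $\varphi_{1+v}$ be the density of $\mathcal N(0,(1+v)I_n)$, and put $\ell(x,y)=\log[\varphi(y-x)/\varphi_{1+v}(y)]$. We need three facts.

*(F1) A ball of radius $a$ contains $\mathbf c_1$ with probability at most $(a/\rho)^{n-1}$.* The part of the sphere inside the ball lies on the boundary of a convex subset of the ball. Surface area is monotone on convex bodies, which gives the bound.

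*(F2) For every fixed $y$, $\ \mathbb Ee^{\ell(\mathbf c_1,y)}\le e^{v/2}$.* Let $\theta$ be uniform on the unit sphere. The function $A(a)=\log\mathbb Ee^{a\theta\cdot y}$ is convex, so

$$\varphi_{1+v}(y)=\varphi(y)\,\mathbb Ee^{A(S)-S^2/2}\ge\varphi(y)\,e^{A(\rho)-nv/2}\ge e^{-v/2}\,\mathbb E\varphi(y-\mathbf c_1).$$

*(F3) The law of $\ell(x,x+z)$ is the same for all $x$ on the sphere, and is nearly normal.* Indeed,

$$\ell(x,x+z)=\frac n2\log(1+v)+\frac{\rho^2+2x\cdot z-v\|z\|^2}{2(1+v)}.$$

Taking $x$ with equal coordinates exhibits this as a sum of $n$ i.i.d. terms. Uniformly for $v$ in compact subsets of $(0,\infty)$, its mean is $\mu=\frac n2\log(1+v)+O(1)$ and its standard deviation is $\sigma_n\asymp\sqrt n$. Its standardized distribution function is within $O(n^{-1/2})$ of the normal one, both uniformly (Berry-Esseen) and in $L^1$ [22].

By continuity, choose $v=e^{2r}-1+o(1)$ so that $\log M=\mu+b\sigma_n$. For large $n$ we have $v<P$, so $p\in\mathcal P$. By (F3),

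$$\pi':=\Pr[\ell\ge\log M+\log n]=(1+o(1))\,\pi,$$

$$\mathbb E(\ell-\log M)_+\le\sigma_nQ(b)/b+O(1)=c_1\xi\sigma_n+O(1).$$

### D.2 The batch carries little information

Write $Y=(y_1,\dots,y_N)$. Apply Jensen's inequality to the codewords other than $x_1$, and use (F2):

$$I(\mathbf c;y_1)\le\mathbb E\log\frac1M\sum_je^{\ell(\mathbf c_j,y_1)}\le\mathbb E\log\Big(\frac{e^{\ell(x_1,y_1)}}M+e^{v/2}\Big)\le c_1\xi\sigma_n+O(1).$$

The codewords are independent, and the samples are i.i.d. given $\mathbf c$. Since $\xi\sigma_n\to\infty$, for large $n$ we get

$$\frac1M\sum_jI(\mathbf c_j;Y)\le\frac1MI(\mathbf c;Y)\le\frac NMI(\mathbf c;y_1)\le C_1c_1\,n\log n,\tag{$*$}$$

where $C_1$ depends only on $r$.

### D.3 A good denoiser needs more information

By (F1), we can fix $\gamma=\gamma(r)>0$ so small that a given codeword is *isolated* with probability $1-o(1)$. This means that no other codeword lies within $6\gamma\sqrt n$ of it. Suppose that some denoiser has $\mathrm{Reg}\le\gamma^2\pi/200$ for every $\mathbf c$.

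Call $t$ *decodable* if $\ell(x_t,y_t)\ge\log M+\log n$, and *recovered* if $\|\hat x_t-x_t\|\le\gamma\sqrt n$. We have

$$\|m_p(y_t)-x_t\|^2\le4\rho^2\sum_{j:\,\mathbf c_j\ne x_t}e^{\ell(\mathbf c_j,y_t)-\ell(x_t,y_t)}.$$

By (F2), the expectation of the right side on the decodable event is at most $4ve^{v/2}$. By (1) and Markov's inequality, the expected fraction of samples that are decodable but not recovered is at most $\pi/100+O(1/n)\le\pi'/50$.

Let $J$ be an independent uniform index, and put $k=\lceil\sqrt n\rceil$. For large $n$, the following three events hold together with probability at least $0.9$.

1. *At least $k$ samples from $\mathbf c_J$ are recovered.* The number of decodable samples from $\mathbf c_J$ is binomial with mean $\lambda=N\pi'/M\ge\frac12c_1\sqrt n\log n$. It exceeds $\lambda/2$ with probability $1-o(1)$. The number of these that are not recovered has mean at most $\lambda/50$, so it exceeds $\lambda/4$ with probability at most $0.08$. Finally, $\lambda/4\ge k$.

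2. *At most $n^2$ outputs lie within $3\gamma\sqrt n$ of $\mathbf c_J$.* These balls are disjoint for isolated codewords. So the count, restricted to the event that $\mathbf c_J$ is isolated, has mean at most $N/M\le2n$. The event fails with probability $o(1)$.

3. *The average of any $k$ samples from $\mathbf c_J$ lies within $4n^{1/4}$ of $\mathbf c_J$.* With probability $1-o(1)$ there are at most $4n$ such samples, and the Gaussian matrix of their noise vectors has operator norm at most $4\sqrt n$. Every average of $k$ of its columns then has norm at most $4\sqrt{n/k}$.

Now form a list $\mathcal L(Y)$. For each $t$, let $A_t=\{t':\|\hat x_{t'}-\hat x_t\|\le2\gamma\sqrt n\}$. If $|A_t|\le n^2$, add to the list the average of $y_{t'}$ over each $k$-subset of $A_t$. The list has at most $Nn^{2k}=e^{O(n)}$ entries.

On the three events, take a recovered sample $t$ from $\mathbf c_J$. Then $A_t$ contains every recovered sample from $\mathbf c_J$, and $|A_t|\le n^2$. So the list contains a point within $4n^{1/4}$ of $\mathbf c_J$.

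If $\mathbf c_j$ were independent of $Y$, then by (F1) it would be this close to the list with probability at most

$$e^{O(n)}(4n^{1/4}/\rho)^{n-1}=\exp\big(-\tfrac14n\log n+O(n)\big).$$

For any event $E$, data processing gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(E)\log(1/\mathsf Q(E))-\log2$. Apply this to the joint law of $(\mathbf c_j,Y)$ and the product of its marginals, and average over $j$:

$$\frac1M\sum_jI(\mathbf c_j;Y)\ge\frac{0.9}4\,n\log n-O(n).$$

This contradicts $(*)$ if $c_1\le1/(5C_1)$. Hence some $\mathbf c$ has $\mathrm{Reg}>\gamma^2\pi/200\ge\gamma^2c_1\Psi(\xi)/400$. □

## E Proof of Theorem 3

We use a standard maximal inequality, which follows from [23, Proposition 2.1] and [24, Theorem 2.6.7].

**Lemma 3.** *Let $\mathcal H$ be a measurably parametrized VC-subgraph class of dimension $D$, with values in $[0,B]$ and means at most $\mu$. For $N\ge2$ i.i.d. samples and independent random signs $\epsilon_t$,*

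$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_t\epsilon_th(y_t)\Big|\le C\Big(\sqrt{\frac{DB\mu\log N}N}+\frac{DB\log N}N\Big).$$

*By symmetrization, the same bound holds for $\mathbb E\sup_h|\frac1N\sum_th(y_t)-\mathbb Eh|$.*

Every class to which we apply Lemma 3 has $D=O(n)$. Indeed, each subgraph $\{(y,a):0<a<h(y)\}$ is a Boolean combination of boundedly many sets of two kinds. One kind is fixed sets. The other is positivity sets of functions in the span of $1$, the coordinates of $y$, $\|y\|^2$, $\jmath_\beta(y)$ and $\log a$.

For any prior, $\int e^{\beta\|x-y\|^2}\nu^\beta(dx|y)=1/Z_\nu(y)$. Jensen's inequality, and (2) at $x=y_t$, therefore give

$$\beta\int\|x-y\|^2\,\nu^\beta(dx|y)\le-\log Z_\nu(y),\qquad\hat Z(y_t)\ge\frac1N.\tag{10}$$

### E.1 Proof of (a)

Let $T=\{\jmath_\beta\ge\log N+\Gamma\}$ and $h_x(y)=\mathbf 1_T(y)\min\{1,e^\Gamma k_\beta(x,y)\}$. On $T$ we have $Z_\beta\le e^{-\Gamma}/N$, so (2) gives $\mathbb Eh_x\le1/N$. By Lemma 3,

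$$\mathbb E\sup_x\sum_th_x(y_t)=O(n\log N)=O(n^2).$$

Draw $x\sim\hat\nu^\beta(\cdot|y_t)$ and put $W=\beta\|x-y_t\|^2$. By (10), $\hat\nu^\beta(dx|y_t)\le Nk_\beta(x,y_t)\,\hat\nu(dx)$. When $y_t\in T$ and $W>\Gamma$, we have $k_\beta(x,y_t)=e^{-\Gamma}h_x(y_t)$. Therefore

$$\Pr[y_t\in T,\ W>\Gamma]\le e^{-\Gamma}\,\mathbb E\sup_x\sum_{t'}h_x(y_{t'})=O(n^{-2}).$$

Also $\mathbb Ee^W\le N$, so $\mathbb E(W-\log N-\Gamma)_+\le e^{-\Gamma}$. Combining these bounds,

$$\mathbb E[W\mathbf 1_T(y_t)]\le\Gamma+(\log N+\Gamma)\,O(n^{-2})+e^{-\Gamma}=\Gamma+o(1).\qquad\square$$

### E.2 Proof of (b)

Fix $b\in(0,1]$ and put $y_t'=y_t+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,(b^2/n)I_n)$. The density $f'$ of $y_t'$ satisfies $\mathrm{KL}(f\|f')=O(1/n)$, by comparison of the two noise laws. Hence

$$T=\{\jmath_\beta\le\log N-\Gamma,\ f'\le2f\}$$

has probability $1-o(1)$ under both $f$ and $f'$.

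*Step 1: the ratio $\hat Z/Z_\beta$ tends to one at $y_t$ and $y_t'$.* Let $r_\nu=\mathbf 1_TZ_\nu/Z_\beta$ and $\hat r=r_{\hat\nu}$. For point masses $\nu$, these functions take values in $[0,Nn^{-4}]$. By (2), their means are at most $1$ under $f$ and at most $2$ under $f'$. Lemma 3 bounds their Rademacher averages by $O(1/n)$.

Passing to mixtures does not change a Rademacher average. So symmetrization and contraction give, for every fixed 1-Lipschitz $\chi$,

$$\mathbb E\sup_\nu\Big|\frac1N\sum_t\chi(r_\nu(y_t))-\int\chi(r_\nu)f\Big|\to0,\tag{11}$$

and the same holds for $y_t'$ and $f'$.

Taking $\chi(a)=a$ gives $\mathbb E\hat r(y_t)\le1+o(1)$. Integrating the second inequality of (2) against $p_\beta$ gives

$$\frac1N\sum_t\frac{Z_\beta(y_t)}{\hat Z(y_t)}\le1.\tag{12}$$

Thus $\mathbb E[(\hat r(y_t)+1/\hat r(y_t)-2);\,y_t\in T]\to0$, and $\hat r(y_t)\to1$ in probability.

Next take $\chi(a)=\min\{|a-1|,1\}$. By (11), $\mathbb E\int\chi(\hat r)f\to0$. Since $\|f-f'\|_1\to0$, the same holds with $f'$. The primed version of (11) then gives $\hat r(y_t')\to1$ in probability.

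*Step 2: the gradients agree.* The functions $F=\log Z_\beta+\beta\|\cdot\|^2$ and $\hat F=\log\hat Z+\beta\|\cdot\|^2$ are convex. Their gradients are $2\beta m$ and $2\beta\hat m$, where $m$ and $\hat m$ are the two posterior means. By convexity and Step 1,

$$2\beta\,(\hat m(y_t)-m(y_t))\cdot\zeta_t\le G+o_P(1),\qquad G:=F(y_t')-F(y_t)-\nabla F(y_t)\cdot\zeta_t\ge0.\tag{13}$$

The Laplacian $\Delta F$ is $4\beta^2$ times the trace of the posterior covariance. So $\Delta F\le4\beta\jmath_\beta$ by (10). For $w\sim\mathcal N(0,I_n)$ and $a\le1/n$, convexity of $F$ gives

$$\mathbb E\jmath_\beta(y+\sqrt a\,w)\le R(\beta)+\beta na\le\beta(P+2)n.$$

Here $R(\beta)\le\beta\,\mathbb E\|y\|^2$ follows by taking a point mass at the origin. The heat equation now yields

$$\mathbb EG=\frac12\int_0^{b^2/n}\mathbb E\Delta F(y+\sqrt a\,w)\,da\le2\beta^2(P+2)b^2.$$

Given the batch and $t$, the left side of (13) is a centered Gaussian. If $\|\hat m(y_t)-m(y_t)\|\ge\varepsilon\sqrt n$, it exceeds $2\beta b\varepsilon$ with probability at least $Q(1)>1/7$. Hence

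$$\limsup\Pr\big[\|\hat m(y_t)-m(y_t)\|\ge\varepsilon\sqrt n\big]\le7\limsup\Pr[G\ge\beta b\varepsilon]\le\frac{14\beta(P+2)b}\varepsilon.$$

Letting $b\to0$ proves the first claim.

For $\beta=1/2$ we have $m=m_p$. Also $\|\hat m(y_t)-y_t\|^2\le2\log N=O(n)$ and $\mathbb E\|m_p(y)-y\|^4\le3n^2$. Uniform integrability then gives $\mathrm{Reg}\to0$. □

## F Proof of Theorem 4

*Proof.* Suppose that $\mathrm{Reg}\to0$ along a subsequence. Let $\hat m$ be the posterior mean, put $V=1+v$, and define

$$\hat D=\frac1N\sum_t\int\|x-y_t\|^2\,\hat\nu^\beta(dx|y_t).$$

Optimality of $\hat\nu$ under dilations gives $\sum_t\int x\cdot(x-y_t)\,\hat\nu^\beta(dx|y_t)=0$. So $\hat D=\frac1N\sum_ty_t\cdot(y_t-\hat m(y_t))$. Since $y-m_p(y)=y/V$, vanishing regret forces $\hat D/n\to1$ in probability. We show that $\hat D$ is larger.

Put $\tau=\min\{V,1/(2\beta)\}$. For this source, $p_\beta=\mathcal N(0,(V-\tau)I_n)$ and

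$$\jmath_\beta(y)=\frac n2\log\frac V\tau+\min\Big\{\beta,\frac1{2V}\Big\}\|y\|^2.\tag{14}$$

Completing the square shows that $k_\beta(x,\cdot)f/Z_\beta$ is bounded by a Gaussian density with covariance $\tau I_n$. Since (14) is affine in $\|y\|^2$, the classes of Appendix E keep dimension $O(n)$ when $\beta$ varies too. So the bound on $\mathbb E[W\mathbf 1_T]$ in E.1 holds for data-dependent $\beta$.

We claim that all but an $o_P(1)$ fraction of the samples lie in $T'=\{\jmath_\beta\le\log N-\Gamma\}$. Let $\beta_0=\min\{\alpha,1\}/(2V)$.

- If $\beta\le\beta_0$, the claim follows from (14) and $\|y_t\|^2/n\to V$.
- If $\beta>\beta_0$, then by E.1 the samples with $\jmath_\beta\ge\log N+\Gamma$ contribute $o_P(n)$ to $\frac1N\sum_t\|\hat m(y_t)-y_t\|^2$. But $\|m_p(y_t)-y_t\|^2/n\to1/V$ and the regret vanishes, so their fraction is $o_P(1)$. The samples with $|\jmath_\beta-\log N|\le\Gamma$ have $\|y_t\|^2$ in an interval of length at most $2\Gamma/\beta_0$. Every such interval has probability $O(\Gamma/\sqrt n)$. By uniform convergence of the empirical distribution function, their fraction is also $o_P(1)$.

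By the claim and (14), either $\tau=V$ or $\frac12\log(V/\tau)+\frac12\le\alpha+o_P(1)$. So there is a constant $c>0$ such that $\tau\ge1+2c$ with probability tending to one.

For $\beta$ with $\tau\ge1+2c$, consider the functions

$$y\mapsto\mathbf 1_{T'}(y)\,\mathbf 1\{\|x-y\|^2\le(1+c)n\}\,\frac{k_\beta(x,y)}{Z_\beta(y)}.$$

They are bounded by $Nn^{-4}$, and the Gaussian bound above shows that their means are uniformly $o(1)$. By Lemma 3, their empirical means are uniformly $o_P(1)$.

Let $a_t$ be the mass that $\hat\nu^\beta(\cdot|y_t)$ puts within squared distance $(1+c)n$ of $y_t$. Integrating against $\hat\nu$ gives

$$\frac1N\sum_t\mathbf 1_{T'}(y_t)\,a_t\,\frac{\hat Z(y_t)}{Z_\beta(y_t)}=o_P(1).$$

By Cauchy-Schwarz, (12) and the claim, $\frac1N\sum_t\sqrt{a_t}=o_P(1)$. Thus $\hat D/n\ge1+c-o_P(1)$, a contradiction. □

## G Proof of Theorem 5

*Proof.* The Lipschitz condition gives (5), since $\Lambda n\sqrt s=\frac12$. So Lemma 1 holds.

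Fix a prior $\nu$ with $d=d(\nu)\le1$, and define $g,h,\bar u$ as in Appendix B. Statements (7) and (8) do not use Gaussianity. For bounded $a:\mathbb R\to\mathbb R$ with $\int aq=0$, let $S_a=\sum_ja(z_j)$, where $j$ now indexes coordinates. We first show

$$|\mathbb E[\bar uS_a]|\le2\|a\|_\infty\,n\sqrt d,\qquad\mathbb E\langle S_a\rangle_h\le(1+\|a\|_\infty^2)\,nd.\tag{15}$$

The first bound follows from Cauchy-Schwarz, since (7) gives $\mathbb E\bar u^2\le4nd$. For the second, let $h_\theta$ have the prior of $h$ and coordinate noise density proportional to $qe^{\theta a}$. Jensen's inequality and Hoeffding's lemma give

$$\log(h_\theta/h)\ge\theta\langle S_a\rangle_h-n\theta^2\|a\|_\infty^2/2.$$

The left side has mean at most $\mathbb E\bar u\le d\sqrt n$. Taking $\theta=n^{-1/2}$ proves (15).

For bounded $a$, define

$$\mathcal D(a)=\frac1n\sum_j\mathbb E\big|\langle a(z_j)\rangle_f-\langle a(z_j)\rangle_h\big|.$$

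*Translates.* Fix $\tau\in\mathbb R$ and let $a_\tau(z)=q(z-\tau)/q(z)-1$, which is bounded and has mean zero. With $e_j$ the $j$th basis vector, put

$$A_j=\frac{f(y-\tau e_j)}{f(y)}=1+\langle a_\tau(z_j)\rangle_f,\qquad A_j'=\frac{h(y-\tau e_j)}{h(y)}=1+\langle a_\tau(z_j)\rangle_h.$$

We have $\mathbb EA_j=1$ and $\log(A_j/A_j')=\bar u(y-\tau e_j)-\bar u(y)$. A change of variables gives $\mathbb E[A_j\log(A_j/A_j')]=-\mathbb E[\bar u\,a_\tau(z_j)]$. Therefore

$$\sum_j\mathbb E\Big[A_j\log\frac{A_j}{A_j'}-A_j+A_j'\Big]=-\mathbb E[\bar uS_{a_\tau}]+\mathbb E\langle S_{a_\tau}\rangle_h\le C_\tau n\sqrt d.$$

Each bracket is at least $(\sqrt{A_j}-\sqrt{A_j'})^2\ge\frac14e^{-\Lambda|\tau|}(A_j-A_j')^2$. Hence $\mathcal D(a_\tau)\le C_\tau'd^{1/4}$.

*The clipping function.* By Wiener's theorem [25], the translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L^1$. Given $\gamma>0$, there is thus a finite linear combination $\tilde\psi$ of the functions $1+a_\tau$ with $\int|\psi-\tilde\psi|\,q\le\gamma$.

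The function $|\psi-\tilde\psi|$ is bounded. Applying the second bound of (15) to its centered version gives

$$\mathcal D(\psi)\le\mathcal D(\tilde\psi)+2\gamma+Cd\le2\gamma+C'd^{1/4},$$

where $C$ and $C'$ depend only on $q$, $H$ and $\gamma$. So $\mathcal D(\psi)\to0$ as $d\to0$, uniformly in $n$, $p$ and $\nu$. By (8),

$$\frac1n\,\mathbb E\|\langle\psi(z)\rangle_f-\langle\psi(z)\rangle_g\|^2\le4H\,\mathcal D(\psi)+4H^2d.\tag{16}$$

Choose $H$ with $\int(z-\psi(z))^2q(z)\,dz\le\varepsilon/4$. The regret is then at most $\varepsilon/2$ plus twice the expected average of the left side of (16) over $\nu=\nu_0,\dots,\nu_{N-1}$. That left side is always at most $4H^2$, and it tends to zero uniformly with $d(\nu)$. By Lemma 1 and Markov's inequality, its expected average is at most $\varepsilon/4$ once $\delta$ is small enough. □
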